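# Structured Bandits That Reveal Only the Best Arm: Feasibility and Exact Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit, the mean rewards are known functions of a hidden parameter, such as the profile of a user who has not signed in. The algorithm never receives this parameter, yet the sequence of arms that it pulls can disclose it. We ask for algorithms whose arm sequence discloses the best arm and nothing else: its law must be the same, up to a factor $e^{\epsilon}$, for all parameters with the same best arm. For rewards in $[0,1]$ and arbitrary mean reward functions with a unique best arm, we determine when sublinear regret is possible and find the exact optimal coefficient of $\log T$. For $\epsilon>0$, both answers depend on the Euclidean closures of the sets of mean vectors, and neither depends on $\epsilon$. For $\epsilon=0$, they depend on the complex Zariski closures. In particular, a non-real "mean reward" can raise the optimal regret from bounded to logarithmic or linear.

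## 1. Introduction

### 1.1 Overview

Gupta, Chaudhari, Mukherjee, Joshi and Yağan (2018) motivate structured bandits by recommendation for anonymous users. The user's profile $\theta^*$ is hidden, and the mean reward $\mu_j(\theta)$ of each arm is a known function of the profile. Their algorithm UCB-C discards arms that are not optimal for any plausible profile. It pulls $C(\theta^*)-1$ *competitive* sub-optimal arms $O(\log T)$ times and all other sub-optimal arms $O(1)$ times.

Does the user remain anonymous? Suppose that the algorithm runs on her device and her ratings stay there. The content server still sees which items are requested. Any good algorithm will show the server her best arm, but its exploration can show much more. We study whether this further disclosure can be avoided, and at what cost in regret.

### 1.2 An Illustrative Example

Take two genres, Bernoulli rewards, and three user types with mean vectors $(0.8,0.3)$, $(0.5,0.3)$ and $(0.5,0.7)$. The first two types prefer genre 1. For the first type, genre 2 is non-competitive, and UCB-C eventually stops showing it. For the second type, it must be shown infinitely often to rule out the third. The server can therefore tell the first two types apart. To prevent this, the first type has to share the exploration of the second.

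The same reasoning can force exploration on behalf of types that do not exist. Let the users who prefer genre 1 have means
$$\mu(\theta)=(0.8+0.1\cos\theta,\ 0.5+0.1\sin\theta),\qquad \theta\in[0,2\pi),\tag{1}$$
and add one type with means $y=(0.3,0.5)$. Genre 1 alone separates $y$ from the circle, so UCB-C has bounded regret on the whole circle.

Under Bernoulli means $x$, the probability $P_x(a)$ of an arm sequence $a$ is a polynomial in $x_1,1-x_1,x_2,1-x_2$ with non-negative coefficients. If it is constant on the circle, it has the same value at every complex point of the circle, including $z=(0.3,\ 0.5+\mathrm i\sqrt{0.24})$. Since $|z_2|=|1-z_2|=0.7$, a sequence with $n$ pulls of genre 2 satisfies
$$P_{\mu(\theta)}(a)=P_z(a)\le 1.4^{\,n}P_y(a).$$
Under $y$, sequences of length $T$ dominated by genre 1 can have total probability at most $T^{-1+o(1)}$. Hence every user on the circle must see genre 2 about $\log T/\log 1.4$ times. We will show that this many pulls also suffice.

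### 1.3 Main Contributions and Organization

1. **A complete answer for arbitrary mean reward functions.** Section 2 defines $\epsilon$-anonymous algorithms. For each arm $k$, consider the mean vectors for which $k$ is best. Their *hull* $V_k$ is their Euclidean closure if $\epsilon>0$, and their Zariski closure in $\mathbb C^K$ if $\epsilon=0$.

   **Theorem 1 (Optimal anonymous regret).** *If two hulls intersect, no $\epsilon$-anonymous algorithm has sublinear regret on all instances. Otherwise, the smallest coefficient of $\log T$ in the expected regret at $\theta^*$, among uniformly good $\epsilon$-anonymous algorithms, is*
   $$L_\epsilon(\theta^*)=\min_{\eta\in\mathcal H_{k^*}}\ \sum_{j\ne k^*}\eta_j\Delta_j<\infty.$$
   *Here $k^*$ is the best arm, $\Delta_j$ are the gaps, and $\mathcal H_{k^*}$ is the convex set of Definition 3.*

2. **An algorithm attaining the bound.** Section 4 presents AUDIT, which alternates between testing a candidate arm and exploiting it. The main technical step constructs tests whose verdicts leak nothing beyond the best arm and whose error exponent is optimal under that constraint.

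3. **A criterion for bounded regret.** With finitely many types and means in $(0,1)$, perfect anonymity is always feasible. It allows bounded regret at $\theta^*$ exactly when $C(\theta)=1$ for *every* type $\theta$ with the same best arm (Section 5.5).

4. **The limits of the guarantee.** Section 6 gives a weaker guarantee that is available for every structure. It also shows that perfect anonymity is incompatible with learning if rewards are only known to be sub-Gaussian.

## 2. Problem Formulation

There are $K$ arms, an arbitrary set $\Theta$, and a known map $\mu:\Theta\to\mathbb I$, where $\mathbb I=[0,1]^K$. Every $\theta$ has a unique best arm $k^*(\theta)$. An *instance* $\nu$ consists of a parameter $\theta^*$ and unknown reward laws on $[0,1]$ with means $\mu_j(\theta^*)$. Its *class* is $k^*=k^*(\theta^*)$. We write
$$M_k=\{\mu(\theta):k^*(\theta)=k\},\qquad \mathcal A=\{k:M_k\neq\emptyset\},$$
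and assume $|\mathcal A|\ge2$.

An algorithm may use private randomness and does not know the horizon. In round $t$ it pulls an arm $k_t$ and receives an independent reward from that arm's law. Let $n_j(T)$ count the pulls of arm $j$ in $T$ rounds, and put $\Delta_j=\mu_{k^*}(\theta^*)-\mu_j(\theta^*)$. The regret is $Reg(T)=\sum_j\Delta_jn_j(T)$. An algorithm is *uniformly good* if $\mathbb E_\nu[Reg(T)]=o(T^\alpha)$ for all $\nu$ and all $\alpha>0$.

**Definition 1 (Anonymity).** Let $0\le\epsilon<\infty$. An algorithm is *$\epsilon$-anonymous* if, for all instances $\nu,\nu'$ of the same class, all $T$ and all arm sequences $a$,
$$P_\nu\big((k_1,\dots,k_T)=a\big)\le e^{\epsilon}\,P_{\nu'}\big((k_1,\dots,k_T)=a\big).$$
We call the case $\epsilon=0$ *perfect anonymity*.

**Remark 1 (Interpretation).** Perfect anonymity says that, under any prior, the instance and the arm sequence are independent given the best arm. It protects the user from an observer of the arms. The algorithm itself still sees the rewards.

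## 3. Related Work

We know of no earlier regret analysis under Definition 1. The closest lines of work are the following.

**Structured bandits.** Without anonymity, optimal logarithmic regret is described by the program of Agrawal et al. (1989) and Graves and Lai (1997), which extends Lai and Robbins (1985). Later algorithms approach it under regularity conditions (Combes et al., 2017; Degenne et al., 2020). Bounded regret was studied by Lattimore and Munos (2014), Gupta et al. (2018) and Jun and Zhang (2020). Our program contains the Bernoulli Graves–Lai constraints, and its value can be positive when theirs is zero. We borrow the alternation between testing and exploitation from this literature.

**Inference from actions.** Guo et al. (2022) show that an observer can estimate the gaps from one run of UCB or successive elimination. Tsitsiklis et al. (2021) hide the target of a search from an observer of the queries. Vurankaya et al. (2025) disguise exploration as Thompson sampling.

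**Privacy definitions.** Differentially private bandits protect individual rewards rather than the parameter generating all of them (Tossou and Dimitrakakis, 2016; Basu et al., 2019). The anonymous bandits of Esfandiari et al. (2022) aggregate feedback across users, which is a different problem. Definition 1 fits the Pufferfish framework (Kifer and Machanavajjhala, 2014). The idea that an approximate solution should reveal no more than the exact one is the functional privacy of Feigenbaum et al. (2006).

**Similar tests.** A test whose rejection probability is constant on a hypothesis is called *similar*. Linnik (1968) studied such tests using ideals of holomorphic functions. McCormack (2025) uses polynomial power functions to decide when unbiased tests exist. We need similarity on both hypotheses together with a sharp exponent. Our method of extending a polynomial from a variety with small exponential loss comes from complex geometry (Bost, 2004; Randriambololona, 2006).

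## 4. Proposed Algorithm: AUDIT

A *test* pulls a fixed sequence of arms and returns a randomized verdict, pass or fail, using only those rewards. It first replaces each reward $R$ by a Bernoulli$(R)$ bit, so the law of the verdict depends only on the means.

For each $k\in\mathcal A$, AUDIT takes as input a vector $\eta^k\in\mathcal H_k$ of exploration rates. Section 5.2 provides tests $\mathcal T_{k,n}$, for all $n\ge n_0$, with three properties.

- **(T1)** The test makes between $1$ and $n^2$ pulls. It pulls each arm $j\ne k$ at most $(\eta^k_j+o(1))n$ times.
- **(T2)** In class $k$ it fails with probability at most $e^{-\sqrt n}$. In any other class it passes with probability at most $e^{-n}$.
- **(T3)** For two instances of the same class, the probabilities of either verdict are equal if $\epsilon=0$. Their ratio is at most $1+e^{-\sqrt n}$ if $\epsilon>0$.

When $\epsilon>0$, we take $n_0$ large enough that $\sum_{n\ge n_0}e^{-\sqrt n}\le\epsilon$.

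The algorithm keeps a candidate $k$, initially the first element of $\mathcal A$, and a credit $\Gamma$, initially $0$. Stage $n=n_0,n_0+1,\dots$ proceeds as follows.

**Step 1: Testing the candidate.** Run $\mathcal T_{k,n}$.

**Step 2: Replacing a failed candidate.** If the test fails, set $\Gamma=0$, move to the next element of $\mathcal A$ in cyclic order, and end the stage.

**Step 3: Exploiting a successful candidate.** If the test passes, add $n$ to $\Gamma$ and pull arm $k$ another $\lfloor e^{\Gamma}/n^3\rfloor$ times.

**Remark 2 (Computation).** For finite $\Theta$ and given sample sizes, (T2) and (T3) are finitely many linear constraints on the test. For general $\Theta$ we prove that the tests exist and make no claim of efficiency.

## 5. Regret Analysis and Insights

### 5.1 Hulls and Admissible Rates

**Definition 2 (Hull).** If $\epsilon>0$, then $V_k$ is the Euclidean closure of $M_k$. If $\epsilon=0$, then $V_k$ is the common zero set in $\mathbb C^K$ of all polynomials vanishing on $M_k$. We put $V_{-k}=\bigcup_{k'\ne k}V_{k'}$.

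Extend the Bernoulli KL divergence to $p\in[0,1]$ and $z\in\mathbb C$ by
$$d(p,z)=p\log\frac{p}{|z|}+(1-p)\log\frac{1-p}{|1-z|},$$
where a term with coefficient zero is omitted. This quantity can be negative. For vectors, put $D_\eta(p,z)=\sum_{j:\eta_j>0}\eta_j\,d(p_j,z_j)$.

To handle boundary points, write $z\ll y$ if $z_j=y_j$ whenever $y_j\in\{0,1\}$. The real alternatives that arm $k$ cannot distinguish from $z$ are
$$\Lambda_k(z)=\{y\in V_{-k}\cap\mathbb I:\ y_k=z_k,\ z\ll y\}.$$

**Definition 3 (Admissible rates).** Let $\eta\in[0,\infty)^K$ with $\eta_k=0$. A *witness* for $z\in V_k$ is a point $p\in\mathbb I$ with $p\ll z$ such that
$$D_\eta(p,z)\le0\qquad\text{and}\qquad D_\eta(p,y)-D_\eta(p,z)\ge1\quad\text{for all }y\in\Lambda_k(z).\tag{2}$$
The set $\mathcal H_k$ consists of those $\eta$ for which every $z\in V_k$ has a witness.

If $z\in\mathbb I$, the first inequality forces $p_j=z_j$ wherever $\eta_j>0$. Then (2) becomes the familiar constraint
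$$\sum_{j\ne k}\eta_j\,d(z_j,y_j)\ge1\quad\text{for all }y\in\Lambda_k(z).\tag{3}$$

### 5.2 Lower and Upper Bounds on Regret

**Theorem 2 (Lower bound).** *Consider an $\epsilon$-anonymous algorithm and an instance $\nu$ of class $k$.*

*(a) If $V_k\cap V_{k'}\ne\emptyset$ and $\nu'$ has class $k'\ne k$, then $\mathbb E_\nu[Reg(T)]+\mathbb E_{\nu'}[Reg(T)]=\Omega(T)$.*

*(b) If the algorithm is uniformly good, every finite limit point of $(\mathbb E_\nu[n_j(T)]/\log T)_{j\ne k}$, completed by a zero in coordinate $k$, lies in $\mathcal H_k$.*

**Proposition 1 (Anonymous tests).** *Suppose that the hulls are pairwise disjoint. Let $\eta\in\mathcal H_k$ and $\delta>0$. There are $C,\kappa>0$ such that, for all large $n$, some test has the following properties.*

1. *It pulls arm $k$ between $1$ and $Cn$ times, and each arm $j\ne k$ at most $(\eta_j+\delta)n$ times.*
2. *It satisfies (T2) and (T3) with $e^{-\kappa n}$ in place of $e^{-\sqrt n}$.*

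For fixed $\delta$ and large $n$, this test makes at most $n^2$ pulls, and $\kappa n\ge\sqrt n$. Letting $\delta$ decrease to zero slowly with $n$ gives the tests of Section 4.

**Theorem 3 (Upper bound).** *Suppose that the hulls are pairwise disjoint. Then every $\mathcal H_k$ is non-empty and closed. For any choice of $\eta^k\in\mathcal H_k$, AUDIT is $\epsilon$-anonymous, and every instance of class $k$ satisfies*
$$\mathbb E_\nu[n_j(T)]\le(\eta_j^k+o(1))\log T\qquad(j\ne k).$$

Since the gaps are positive, Theorems 2 and 3 together give Theorem 1.

### 5.3 Proof Sketch

Complete proofs are in the appendices. They rest on three ideas.

**i) Anonymity extends to the hull.** Probabilities of arm sequences are polynomials in Bernoulli means, so Definition 1 extends to all of $V_k$. We expand the probability of a typical vector of pull counts at $z\in V_k$. The largest term yields a witness.

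**ii) Witnesses give an almost anonymous test.** We pass empirical frequencies $p$ with probability $e^{-n\psi(p)}$, where $\psi$ is chosen just large enough to reject the other classes. Within a class, the pass probability then varies by an exponentially small relative amount.

**iii) The remaining variation can be cancelled.** For $\epsilon=0$ we add a correction, which must keep every pass probability in $[0,1]$. The witnesses, together with a few extra pulls, make the required correction small on the entire complex hull. Cartan's extension theorem and Cauchy's estimates then make each of its coefficients small.

### 5.4 Discussion on Regret Bounds

**Dependence on $\epsilon$.** The constant $L_\epsilon$ is the same for all $\epsilon>0$. It is obtained by imposing (3) at every point of the closed class, rather than only at $\mu(\theta^*)$. It can jump at $\epsilon=0$.

**The circle revisited.** In example (1), Corollary 1 below gives bounded regret on the circle for every $\epsilon>0$. For $\epsilon=0$, the hull $V_1$ is the conic $(z_1-0.8)^2+(z_2-0.5)^2=0.01$. Only its two points with $z_1=0.3$ have $\Lambda_1(z)\neq\emptyset$. At these points $D_\eta(p,y)-D_\eta(p,z)=\eta_2\log1.4$ for every $p$, and $p_2=1/2$ gives $D_\eta(p,z)\le0$. Therefore
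$$L_0(\theta^*)=\Delta_2/\log 1.4.$$

Now replace $y$ by the segment $\{0.3\}\times[0.45,0.55]$. Regret on the circle can still be bounded for every $\epsilon>0$. For $\epsilon=0$, however, the hull of the segment is the complex line $z_1=0.3$, which meets the conic. Perfect anonymity then forces linear regret on some instance.

**Trade-offs within a class.** The minimizer in Theorem 1 can depend on $\theta^*$, so one choice of rates need not be best for all members of a class. Under perfect anonymity this is unavoidable, because they all have the same expected pull counts. When $K=2$, one choice is optimal everywhere.

### 5.5 When can regret stay bounded?

**Corollary 1.** *Suppose that the hulls are pairwise disjoint and lie in $(0,1)^K$. This holds for every $\epsilon\ge0$ if $\Theta$ is finite and the means lie in $(0,1)$. The tests can then be chosen so that, in class $k$, each arm $j\ne k$ with $\eta^k_j=0$ is pulled $O(1)$ times in expectation.*

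*Consequently, a uniformly good $\epsilon$-anonymous algorithm can have bounded regret in class $k$ if and only if $x_k\ne y_k$ for all $x\in V_k$ and $y\in V_{-k}$.*

For finite $\Theta$, this condition says that $C(\theta)=1$ throughout the class. Richer structures behave differently under perfect anonymity.

**Corollary 2.** *Let $\epsilon=0$, let the hulls be pairwise disjoint, and let all means lie in $(0,1)$. If $\mu_k$ takes infinitely many values both in class $k$ and outside it, then $L_0(\theta)>0$ for every $\theta$ in class $k$.*

## 6. Intersecting Hulls and Unbounded Rewards

Consider the classical bandit, where every vector in $(0,1)^K$ with a unique maximum is allowed. Its hulls intersect, so Definition 1 is too demanding. Call an algorithm *pairwise anonymous* if that definition holds with a finite $\epsilon$ that may depend on $\nu$ and $\nu'$, but not on $T$.

**Proposition 2.** *For every structure and every $h(T)\to\infty$, some pairwise anonymous algorithm has expected regret $O(h(T)\log T)$ on each instance. In the classical bandit, every uniformly good pairwise anonymous algorithm has $\mathbb E_\nu[Reg(T)]/\log T\to\infty$ on every instance.*

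The upper bound uses a slowly growing exploration rate, as in Vakili et al. (2013).

The next result explains why we use bounded rewards in place of the sub-Gaussian rewards of Gupta et al. (2018).

**Proposition 3.** *Suppose that instances may have arbitrary $\sigma^2$-sub-Gaussian laws with the prescribed means, where $\sigma>0$. Then the arm sequence of a perfectly anonymous algorithm has the same law in all classes.*

## 7. Concluding Remarks

An algorithm that hides everything except the best arm must explore on behalf of every point in the hull of its class. We showed that this determines both feasibility and the exact logarithmic regret. Our bounds are asymptotic, and finite-time bounds with efficiently computable tests remain open. Outside the setting of Corollary 1, we also leave open whether $L_\epsilon(\theta^*)=0$ permits bounded regret, rather than only $o(\log T)$ regret.

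## Appendix A. Preliminaries

For $z\in\mathbb C$, define
$$\lambda(z)=\log(|z|+|1-z|),\qquad \tilde z=|z|e^{-\lambda(z)}\in[0,1].$$
Then $\lambda(z)\ge0$, with equality exactly on $[0,1]$. For vectors, define $\tilde z$ coordinatewise and put $\lambda_w(z)=\sum_jw_j\lambda(z_j)$. We have $\tilde z\ll z\ll\tilde z$ and
$$D_w(p,z)=D_w(p,\tilde z)-\lambda_w(z).\tag{4}$$
On $[0,1]^2$, the function $d$ is convex and lower semicontinuous, and it satisfies Pinsker's inequality $d(p,x)\ge2(p-x)^2$.

For sample sizes $m=(m_j)$, let $\mathcal G_m$ be the set of possible empirical frequency vectors, so that $|\mathcal G_m|=\prod_j(m_j+1)$. Put
$$B_m(p,z)=\prod_j\binom{m_j}{m_jp_j}z_j^{m_jp_j}(1-z_j)^{m_j(1-p_j)}.$$
Then $\sum_pB_m(p,z)=1$, and
$$|B_m(p,z)|=B_m(p,p)\,e^{-D_m(p,z)},\qquad |\mathcal G_m|^{-1}\le B_m(p,p)\le1.\tag{5}$$
The lower bound holds because a binomial law with an integer mean has a mode at that mean.

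**Fact 1 (Nullstellensatz and Chevalley's theorem; Mumford, 1976).** For two disjoint algebraic subsets of $\mathbb C^K$, some polynomial equals $1$ on the first and $0$ on the second. The image of an algebraic set under a polynomial map is constructible. The Euclidean closure of a constructible set is algebraic, and a constructible subset of $\mathbb C$ is finite or cofinite.

**Fact 2 (Extension with bounds).** Let $\Omega\subset\mathbb C^N$ be a logarithmically convex complete Reinhardt domain. Let $Z\subset\mathbb C^N$ be algebraic and $Q\subset\Omega$ be compact. There is a constant $C$ such that every holomorphic $G$ on $\Omega$ agrees on $Z\cap\Omega$ with a holomorphic $\hat G$ on $\Omega$ satisfying
$$\sup_Q|\hat G|\le C\sup_{Z\cap\Omega}|G|.$$

Indeed, $\Omega$ is a domain of holomorphy (Hörmander, 1990, §2.5). By Cartan's extension theorem, restriction to $Z\cap\Omega$ is a continuous surjection between the Fréchet spaces of holomorphic functions (Gunning and Rossi, 1965, Chapters V and VIII). The open mapping theorem gives the bound.

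**Lemma 1.** *The set $\mathcal H_k$ is closed, convex, and stable under increasing the coordinates $j\ne k$. It is non-empty if $V_k\cap V_{-k}=\emptyset$.*

*Proof.* Fix $z\in V_k$. The points $p\in\mathbb I$ with $p\ll z$ form a compact face of $\mathbb I$. On this face, the expressions in (2) are finite and continuous in $(\eta,p)$. Taking limits of witnesses proves closedness.

Given $(\eta,p)$ and $(\eta',p')$ with $p,p'\ll z$, define their *merge* to be $(\eta+\eta',p'')$, where
$$p''_j=\frac{\eta_jp_j+\eta'_jp'_j}{\eta_j+\eta'_j},$$
and $p''_j=p_j$ if the denominator vanishes. By convexity,
$$D_{\eta+\eta'}(p'',z)\le D_\eta(p,z)+D_{\eta'}(p',z).$$
The differences in (2) add exactly under merging, since $d(\cdot,y_j)-d(\cdot,z_j)$ is affine. Merging witnesses with rescaled rates proves convexity. Merging with $(\eta',\tilde z)$ proves stability under increase, because
$$D_{\eta'}(\tilde z,z)=-\lambda_{\eta'}(z)\le0\le D_{\eta'}(\tilde z,y).\tag{6}$$

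Finally, consider $\sum_{j\ne k}[d(\tilde z_j,y_j)+\lambda(z_j)]$ on the closed set of pairs $z\in V_k$, $y\in V_{-k}\cap\mathbb I$ with $z_k=y_k$. This function is lower semicontinuous, tends to infinity with $z$, and can vanish only if $z=y$. For disjoint hulls it is therefore at least some $c>0$. With $\eta_j=1/c$ for all $j\neq k$, each $z$ has the witness $\tilde z$. ∎

## Appendix B. Lower bound: Proof of Theorem 2

Let $P_x$ be the law of the run with Bernoulli means $x\in\mathbb I$. If $E$ depends on the first $T$ arms, then $P_x(E)$ is a polynomial in $x$, which we also evaluate on $\mathbb C^K$. For $\nu$ of class $k$ and $z\in V_k$, the number $P_z(E)$ is real and
$$e^{-\epsilon}P_\nu(E)\le P_z(E)\le e^{\epsilon}P_\nu(E).\tag{7}$$
On $M_k$ this is Definition 1. For $\epsilon>0$ it extends to $V_k$ by continuity. For $\epsilon=0$ it extends because $P_x(E)-P_\nu(E)$ is a polynomial vanishing on $M_k$.

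**Proof of (a).** Applying (7) at a common point of the two hulls gives $P_\nu(k_t=k)\le e^{2\epsilon}P_{\nu'}(k_t=k)$. Hence
$$T\le\mathbb E_\nu[T-n_k(T)]+e^{2\epsilon}\,\mathbb E_{\nu'}[n_k(T)].$$
Both expectations count sub-optimal pulls.

**Proof of (b).** Let $N(T)$ be the vector of pull counts with coordinate $k$ set to zero. Suppose that $\mathbb E_\nu[N(T)]/\log T\to\eta$ along a subsequence. By tightness, $N(T)/\log T$ converges in law to some $\xi$ along a further subsequence, and Fatou's lemma gives $\mathbb E\xi\le\eta$. By Lemma 1, it suffices to show that every point $\xi_0$ in the support of $\xi$ lies in $\mathcal H_k$.

Each open ball around $\xi_0$ eventually contains $N(T)/\log T$ with probability bounded away from zero. It contains only $O(\log^{K-1}T)$ possible values of this vector. Shrinking the ball slowly, we obtain integer vectors $m=m(T)$ such that
$$m/\log T\to\xi_0,\qquad P_\nu(E)\ge(\log T)^{-K},\qquad\text{where }E=\{N(T)=m\}.$$

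Fix $z\in V_k$. If $\Lambda_k(z)$ is empty, then $\tilde z$ is a witness. Otherwise $z_k\in[0,1]$.

Whether $E$ occurs is determined by the private randomness, the rewards of arm $k$, and the first $m_j$ rewards of each other arm $j$. Conditioning on the frequencies of the latter gives
$$P_x(E)=\sum_{p\in\mathcal G_m}c(p)B_m(p,x)\qquad\text{whenever }x_k=z_k,$$
with $c(p)\in[0,1]$ independent of $x$. This is a polynomial identity in the other coordinates, so it also holds at $x=z$.

By (7), some $p=p(T)$ satisfies
$$c(p)\,|B_m(p,z)|\ge T^{-o(1)}.\tag{8}$$
Set $p_j=\tilde z_j$ wherever $m_j=0$. Then $p\ll z$, and (5) gives $D_m(p,z)\le o(\log T)$.

Now fix $y\in\Lambda_k(z)$. Choose $k'\ne k$ with $y\in V_{k'}$ and an instance $\nu'$ of class $k'$. For large $T$, the event $E$ implies $n_k(T)>T/2$. By (7), Markov's inequality and uniform goodness,
$$c(p)B_m(p,y)\le P_y(E)\le e^\epsilon P_{\nu'}(n_k(T)>T/2)\le T^{-1+o(1)}.$$
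Dividing (8) by this bound and using (5) yields
$$D_m(p,y)-D_m(p,z)\ge(1-o(1))\log T.$$
Thus any limit point of $p(T)$ is a witness for $z$ at rates $\xi_0$. ∎

## Appendix C. Construction of the tests: Proof of Proposition 1

Write $V=V_k$, $V'=V_{-k}$, $W=V\cap\mathbb I$ and $W'=V'\cap\mathbb I$. We use only that $V$ and $V'$ are disjoint and closed, that they are algebraic when $\epsilon=0$, and that $\eta$ satisfies Definition 3.

It suffices to take $\delta$ rational and prove the proposition with $3\delta$ in place of $\delta$. Choose rational weights $w_j\in(\eta_j,\eta_j+\delta)$ for $j\ne k$.

**Lemma 2 (Uniform witnesses).** *There are an integer $w_k\ge1$ and $r\in(0,1)$ with the following property. Let $U,U'$ be the closed sup-norm $r$-neighborhoods of $W,W'$ in $\mathbb I$. For every $z\in V\cup U$, some $p\in\mathbb I$ satisfies*
$$D_w(p,z)\le0\qquad\text{and}\qquad D_w(p,y)\ge1+D_w(p,z)\quad\text{for all }y\in U'.$$

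*Proof.* Let $w^i$ denote the weights with $w_k=i$. Suppose that for each $i\ge2$, the claim with weights $w^i$ and $r=1/i$ fails at a point $z^i$. Trying $p=\tilde z^i$ and using (4), we find $y^i\in\mathbb I$ within $1/i$ of $W'$ such that
$$D_{w^i}(\tilde z^i,y^i)+\lambda_{w^i}(z^i)<1.$$
In particular, the $z^i$ are bounded. Along a subsequence, $z^i\to z\in V$ and $y^i\to y\in W'$. Since $w^i_k\to\infty$, we have $z_k=y_k$. Lower semicontinuity gives $D_{w^0}(\tilde z,y)\le1$. Finiteness implies $z\ll y$, so $y\in\Lambda_k(z)$.

If $z\in\mathbb I$, then (3) and $w_j>\eta_j$ give $D_{w^0}(z,y)>1$, a contradiction.

Otherwise $\lambda(z_j)>0$ for some $j\ne k$. Merge a witness for $z$ with $(w^0-\eta,\tilde z)$. The first inequality in (6) is now strict, so the resulting $p\ll z$ satisfies
$$D_{w^0}(p,z)<0,\qquad D_{w^0}(p,y')>1+D_{w^0}(p,z)\quad\text{for all }y'\in\Lambda_k(z).\tag{9}$$
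Set $p_k=z_k$, which does not affect (9). Since $\tilde z$ has positive weight in every other coordinate, we also have $z\ll p$.

Let $p^i$ be $p$ with coordinate $k$ replaced by $\tilde z^i_k$. Then
$$D_{w^i}(p^i,z^i)\le D_{w^0}(p,z^i)\longrightarrow D_{w^0}(p,z)<0.$$
The claim also fails for $p^i$. So for large $i$ there is $y'^{\,i}\in\mathbb I$ within $1/i$ of $W'$ with
$$D_{w^i}(p^i,y'^{\,i})<1+D_{w^0}(p,z^i).$$
A limit point $y'\in W'$ satisfies $y'_k=z_k$ and $D_{w^0}(p,y')\le1+D_{w^0}(p,z)$. Hence $z\ll p\ll y'$ and $y'\in\Lambda_k(z)$, contradicting (9). ∎

Fix $w$ and $r$ from Lemma 2, and define
$$\psi(p)=\max\Big\{0,\ 1-\inf_{y\in U'}D_w(p,y)\Big\},\qquad \varphi(z)=\sup_{p\in\mathbb I}\big[-\psi(p)-D_w(p,z)\big].$$
These functions have the following properties.

- We have $0\le\psi\le1$ and $\psi=1$ on $U'$. Also $\psi=0$ on $U$, since Lemma 2 forces $p=z$ there.
- Lemma 2 gives $\varphi\ge0$ on $V\cup U$. Taking $p=\tilde z$ gives $\varphi\ge-1$ everywhere.
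- The definition of $\psi$ gives $\varphi\le0$ on $\mathbb I$ and $\varphi\le-1$ on $U'$.
- By (4), $\varphi(z)=\varphi(\tilde z)+\lambda_w(z)$.

Let $\mathbf 1=(1,\dots,1)$, and take $n$ such that $m=nw$ and $\ell=n\delta\mathbf 1$ are integer vectors. Put
$$c_0(p)=e^{-n\psi(p)},\qquad f(z)=\sum_{p\in\mathcal G_m}c_0(p)B_m(p,z).$$
Our target for $f$ is the function $\tau$ that equals $1$ on $V$ and $e^{-n}$ on $V'$.

**Lemma 3 (Approximate constancy).** *There is $\gamma>0$ such that, for large $n$ and all $z\in V\cup V'$,*
$$|f(z)-\tau(z)|\le\exp\big(n\varphi(z)+n\delta\lambda_{\mathbf 1}(z)-3\gamma n\big).$$
*In particular, $|f-\tau|\le\tau e^{-3\gamma n}$ on $W\cup W'$.*

*Proof.* By compactness, there is $\lambda_0>0$ with the following property. If $z\in V$ and $\lambda_{\mathbf 1}(z)<\lambda_0$, then $\tilde z$ is within $r/2$ of $W$, and likewise for $V'$ and $W'$.

Suppose first that $\lambda_{\mathbf 1}(z)\ge\lambda_0$. Each term of $f(z)$ has modulus at most $e^{n\varphi(z)}$ by (5), and $\tau(z)\le e^{n\varphi(z)}$. There are polynomially many terms, so the bound holds whenever $3\gamma<\delta\lambda_0$.

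Otherwise put $x=\tilde z$. Since $\sum_pB_m(p,z)=1$, equations (4) and (5) give
$$|f(z)-\tau(z)|\le e^{n\lambda_w(z)}\sum_p|c_0(p)-\tau(z)|\,e^{-nD_w(p,x)}.$$
Terms with $\|p-x\|_\infty\le r/2$ vanish, as do those with $D_w(p,x)=\infty$. For the others, Pinsker's inequality gives $D_w(p,x)\ge b:=r^2\min_jw_j/2$. If $z\in V$, each term is therefore at most $e^{-nb}$.

If $z\in V'$, the point $y=x+(r/2)(p-x)$ lies in $U'$. Convexity gives $D_w(p,y)\le(1-r/2)D_w(p,x)$, so
$$0\le c_0(p)-e^{-n}\le e^{-n+n(1-r/2)D_w(p,x)}.$$
Each term is then at most $e^{-n-nrb/2}$.

In both cases each term is at most $e^{n\varphi(x)-nrb/2}$. Since $\varphi(x)+\lambda_w(z)=\varphi(z)$, any $\gamma>0$ with $3\gamma<\min\{\delta\lambda_0,rb/2\}$ works. ∎

**Lemma 4 (Exact correction).** *Let $\epsilon=0$. For large $n$, there is a real function $c_1$ on $\mathcal G_m\times\mathcal G_\ell$ such that $|c_1(p,q)|\le e^{-\gamma n}c_0(p)$ and*
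$$f(x)+\sum_{p,q}c_1(p,q)B_m(p,x)B_\ell(q,x)=\tau(x)\qquad(x\in W\cup W').$$

*Proof.* **Homogenization.** By Fact 1, some polynomial $\chi$ equals $1$ on $V$ and $0$ on $V'$. The polynomial $g=\chi+e^{-n}(1-\chi)-f$ equals $\tau-f$ on $V\cup V'$. For large $n$ it has degree at most $m_j$ in variable $j$. Hence
$$G(u,v,u',v')=g\Big(\Big(\frac{u_j}{u_j+v_j}\Big)_j\Big)\prod_j(u_j+v_j)^{m_j}(u'_j+v'_j)^{\ell_j}$$
is a polynomial on $\mathbb C^{4K}$. It is homogeneous of degree $m_j$ in $(u_j,v_j)$ and of degree $\ell_j$ in $(u'_j,v'_j)$.

Let $Z$ be the Euclidean closure of the set of points
$$(u_j,v_j,u'_j,v'_j)=\big(s_jz_j,\ s_j(1-z_j),\ s'_jz_j,\ s'_j(1-z_j)\big),\qquad z\in V\cup V',\quad s,s'\in\mathbb C^K.\tag{10}$$
By Fact 1, $Z$ is algebraic.

**A domain on which $G$ is small along $Z$.** Let $\Omega$ be the interior of the set defined by $|u'_j|+|v'_j|\le1$ for all $j$ and
$$\prod_j\Big[\Big(\frac{|u_j|}{p_j}\Big)^{p_j}\Big(\frac{|v_j|}{1-p_j}\Big)^{1-p_j}\Big]^{w_j}\le e^{\psi(p)}\qquad\text{for all }p\in\mathbb I.$$
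Factors with exponent zero equal $1$. These conditions hold near the origin, survive decreasing the moduli, and are convex in the logarithms of the moduli. Thus $\Omega$ is a logarithmically convex complete Reinhardt domain.

At a point of the form (10), the conditions read
$$|s'_j|\le e^{-\lambda(z_j)},\qquad \prod_j|s_j|^{w_j}\le e^{-\varphi(z)}.$$
At the same point, $G=g(z)\prod_js_j^{m_j}(s'_j)^{\ell_j}$. Lemma 3 and continuity therefore give
$$|G|\le e^{-3\gamma n}\quad\text{on }Z\cap\Omega.$$

**A compact family of polydiscs.** Put $|w|=\sum_jw_j$ and $\mathcal Y=(\mathbb I\times\{0\})\cup(U'\times\{1\})$. For $(y,\beta)\in\mathcal Y$ and $q\in\mathbb I$, consider the closed polydisc with radii
$$\big(e^{\beta/|w|}y_j,\ e^{\beta/|w|}(1-y_j),\ q_j,\ 1-q_j\big)_j.$$
It satisfies the inequalities defining $\Omega$, because $\varphi(y)\le-\beta$.

Multiply all radii by $\rho=\exp(-\gamma/(|w|+K\delta))<1$. The new radii are strictly smaller than those of an unshrunk polydisc obtained by moving $y$ and $q$ slightly into $(0,1)^K$. Such a move is possible within $U'$, which is a union of boxes with non-empty interior. Hence the union $Q$ of the shrunken polydiscs is a compact subset of $\Omega$.

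**Extension.** None of $\Omega$, $Z$ and $Q$ depends on $n$. Fact 2 gives a holomorphic $\hat G$ that equals $G$ on $Z\cap\Omega$ and satisfies $|\hat G|\le Ce^{-3\gamma n}$ on $Q$, with $C$ independent of $n$.

All three sets are invariant under multiplying a pair $(u_j,v_j)$ or $(u'_j,v'_j)$ by a number of modulus one. Averaging $\hat G$ over these rotations against the character of $G$ preserves both properties. It also removes every Taylor term whose degrees differ from those of $G$. We may therefore assume that $\hat G$ is a polynomial with the same homogeneity as $G$. By scaling, $\hat G=G$ on all of $Z$.

**Coefficients.** The monomials of $\hat G$ are indexed by $\mathcal G_m\times\mathcal G_\ell$. Dividing their coefficients by the corresponding binomial coefficients defines $c_1$ with
$$\hat G(x,\mathbf 1-x,x',\mathbf 1-x')=\sum_{p,q}c_1(p,q)B_m(p,x)B_\ell(q,x').$$
Cauchy's estimate on the shrunken polydisc indexed by $(y,\beta,q)$ gives
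$$|c_1(p,q)|\,B_m(p,y)\,B_\ell(q,q)\,e^{\beta n-\gamma n}\le Ce^{-3\gamma n}.$$
Use (5) and the identity $\sup_{(y,\beta)\in\mathcal Y}[\beta-D_w(p,y)]=\psi(p)$. For large $n$, this yields
$$|c_1(p,q)|\le C\,|\mathcal G_m|\,|\mathcal G_\ell|\,e^{-2\gamma n}c_0(p)\le e^{-\gamma n}c_0(p).$$
Finally, evaluate $\hat G=G$ at (10) with $s=s'=\mathbf 1$ and $z=x\in W\cup W'$. This gives the required identity, which remains true when $c_1$ is replaced by its real part. ∎

**Proof of Proposition 1.** If $\epsilon>0$, put $c_1=0$. Draw two blocks of samples, with sizes $m$ and $\ell$, and let $p$ and $q$ be their frequency vectors. Pass with probability
$$\frac{c_0(p)+c_1(p,q)}{1+e^{-\gamma n}}\in[0,1].$$
At $x\in W\cup W'$, the overall pass probability is $(\tau(x)+e_x)/(1+e^{-\gamma n})$. Here $e_x=0$ if $\epsilon=0$, by Lemma 4, and $|e_x|\le\tau(x)e^{-3\gamma n}$ if $\epsilon>0$, by Lemma 3.

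The test thus fails on $W$ with probability at most $2e^{-\gamma n}$, and passes on $W'$ with probability at most $e^{-n}$. Since $1+e^{-\gamma n}-\tau(x)\ge e^{-\gamma n}$, the term $e_x$ changes either verdict's probability by a relative amount at most $e^{-2\gamma n}$. This proves property 2 with $\kappa=\gamma/2$.

Each arm $j$ is pulled $(w_j+\delta)n$ times. For a general $n$, round up to the next multiple of a common denominator of $w$ and $\delta$. This adds $O(1)$ pulls and gives property 1 with $3\delta$ in place of $\delta$. ∎

## Appendix D. Regret analysis for AUDIT

**Proof of Theorem 3.** Lemma 1 gives the claims about $\mathcal H_k$.

*Anonymity.* The first $T$ arms are a deterministic function of the first $T$ verdicts. Earlier verdicts determine which test is run next, and that test uses fresh samples. The probability of a verdict string is therefore a product of single-test probabilities. By (T3), these products coincide within a class if $\epsilon=0$. If $\epsilon>0$, their ratio is at most $\prod_{n\ge n_0}(1+e^{-\sqrt n})\le e^\epsilon$.

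Now fix an instance of class $k$ and an arm $j\ne k$. Pulls of $j$ come from three sources.

*Tests of wrong candidates.* Let $\zeta$ be the last stage with a wrong verdict, or $n_0$ if there is none. By (T2), $P(\zeta\ge n)\le\sum_{i\ge n}e^{-\sqrt i}$ for $n>n_0$, so all moments of $\zeta$ are finite. From stage $\zeta+K$ onward, the candidate is $k$ and every test passes. Earlier tests use at most $(\zeta+K)^3$ pulls, which is $O(1)$ in expectation.

*Exploitation of wrong candidates.* Suppose that a wrong candidate is exploited at stage $n$, after a run of passes beginning at stage $i$. Its credit is $\Gamma=i+\dots+n$, and by (T2) this event has probability at most $e^{-\Gamma}$. The expected number of all such pulls is at most $\sum_n\sum_{i\le n}n^{-3}<\infty$.

*Tests of the correct candidate.* Let $s$ be the last stage begun by round $T$. If $s>\zeta+K$, then stage $s-1$ was completed with a credit $\Gamma$ satisfying
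$$\tfrac12\big[(s-1)^2-(\zeta+K)^2\big]\le\Gamma\le\log\big((T+1)s^3\big).$$
Consequently
$$\tfrac12(s-1)^2-3\log s\le\log(T+1)+\tfrac12(\zeta+K)^2,\tag{11}$$
and this also holds trivially if $s\le\zeta+K$.

Fix $\delta>0$. By (T1), there is a constant $C_\delta$ such that tests of candidate $k$ up to stage $s$ pull arm $j$ at most
$$(\eta^k_j+\delta)\big[\tfrac12(s-1)^2-3\log s\big]+C_\delta$$
times. Apply (11), take expectations, and add the other two sources. This gives $\mathbb E_\nu[n_j(T)]\le(\eta_j^k+\delta)\log T+O(1)$ for every $\delta>0$. ∎

**Proof of Corollary 1.** Let $S=\{k\}\cup\{j:\eta^k_j>0\}$, and project $V_k$ and $V_{-k}$ onto the coordinates in $S$. The projections are compact and still satisfy (3), which implies that they are disjoint. When $\epsilon=0$ they are finite, and hence algebraic, because a bounded complex algebraic set is finite.

Appendix C therefore supplies tests for candidate $k$ that use only arms in $S$. For $j\notin S$, the third source of pulls above is absent, so $\mathbb E_\nu[n_j(T)]=O(1)$.

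By (3), the stated condition is equivalent to $0\in\mathcal H_k$. If it holds, take $\eta^k=0$. If it fails, Theorem 2(b) rules out $o(\log T)$ regret. ∎

**Proof of Corollary 2.** The projection of $V_k$ onto coordinate $k$ is infinite, and hence cofinite by Fact 1. So there are $z\in V_k$ and $y\in M_{k'}$, for some $k'\ne k$, with $z_k=y_k$. Since $y\in(0,1)^K$, we have $y\in\Lambda_k(z)$. Thus $z$ has no witness at $\eta=0$. The set $\mathcal H_k$ is closed, so $L_0(\theta)>0$. ∎

## Appendix E. Proofs for Section 6

**Proof of Proposition 2.** Take $n_0=K$ and non-decreasing integers $g_n\to\infty$ with $1\le g_n\le n/K$ and $g_{T+n_0}=O(h(T))$. Run AUDIT with the following tests. Pull every arm $ng_n$ times. Pass with probability $1-e^{-\sqrt n}/2$ if the candidate is the unique empirical leader, and with probability $e^{-n}/2$ otherwise.

On a fixed instance, Hoeffding's inequality shows that the best arm fails to be the unique leader with probability at most $e^{-2n}$ for large $n$. Each verdict's probability is then within $e^{-2n}$ of a value determined by the candidate and the class. That value is at least $e^{-n}/2$, and all verdict probabilities are positive at every stage. For two instances of one class, the ratios are therefore $1+O(e^{-n})$ and have a bounded product. This proves pairwise anonymity.

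Property (T2) holds for all but finitely many $n$, so the first two sources of pulls in Appendix D remain $O(1)$. The tests use at most $Kg_{T+n_0}s^2$ pulls in total, and (11) gives $\mathbb E[s^2]=O(\log T)$. This proves the regret bound.

For the lower bound, repeat Appendix B with the sets $M_k$ in place of the hulls. Inequality (7) holds with a finite factor depending on the points involved. This suffices, since the proof fixes $z$ and $y$ before taking limits. Any finite limit point $\eta$ would thus satisfy (3) for all $z\in M_k$ and all $y$ from other classes with $y_k=z_k$. In the classical bandit, both points can be arbitrarily close to $\frac12\mathbf 1$, so no such $\eta$ exists. ∎

**Proof of Proposition 3.** Fix a finite arm sequence $a$, and let $Q_k(a)$ be its common probability in class $k$. Take $\theta$ in class $k$, and let $\pi_j$ be any finitely supported law with mean $\mu_j(\theta)$. Write $\delta_x$ for the point mass at $x$, and consider the mixtures
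$$(1-s)\,\delta_{\mu_j(\theta)}+s\,\pi_j.$$

Let $\phi_j$ be the centered moment generating function of $\pi_j$. The ratio $(\phi_j(u)-1)/(e^{\sigma^2u^2/2}-1)$ is bounded over $u\ne0$, so the mixtures are $\sigma^2$-sub-Gaussian for small $s$. Under them, the probability of $a$ is a polynomial in $s$ that equals $Q_k(a)$ for small $s$. Setting $s=1$ gives $P_\pi(a)=Q_k(a)$.

Now take $\theta'$ in any class $k'$. For $\alpha\in(0,1)$, put $\pi_j=(1-\alpha)\delta_{\mu_j(\theta')}+\alpha\delta_{x_j}$, choosing $x_j\in\mathbb R$ so that the mean is $\mu_j(\theta)$. As $\alpha\to0$, these laws converge in total variation to the deterministic instance at $\theta'$. Hence $Q_k(a)=P_\pi(a)\to Q_{k'}(a)$, and the two values are equal. ∎
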